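\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\tasks}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\head}{head}

\title{The Fair Periodic Assignment Problem with Set-Up Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Periodically repeating tasks are to be divided among workers, and a schedule is fair if everyone rotates through one common roster. For workers who move between tasks instantly, van Lieshout and van Rossum proved that fairness costs at most one worker, and determined when it costs nothing. We extend both results to arbitrary sequence-dependent set-up times that satisfy the triangle inequality, provided that the roster may contain each task $k$ times instead of once. We determine the worst-case cost of fairness for every $k$, and find that it drops to one worker when $k$ is large enough. With $k$ unrestricted, fairness is free precisely when a permutation group associated with the instance contains a full cycle. This leads to an exact algorithm that is polynomial in the input size and the number of workers. For travel times on a tree, the condition reduces to the connectivity of a graph. In general it encodes the even directed cycle problem, and a common roster can require one worker more than a schedule that is only balanced in the long run.
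\end{abstract}

\section{Introduction}

Transport operators often let a group of employees work through a single cyclic roster, each starting at a different point. Everyone then does the same work, but the operator may need more staff. Van Lieshout and van Rossum \cite{LR} showed that one additional worker is always enough, and gave a connectivity condition that decides whether this worker is needed.

Their model lets a worker start any task as soon as the previous one has ended. This is appropriate when all tasks start and end at one place. In a network, however, the time needed between two tasks depends on both of them. The classical model for minimizing the workforce, due to Orlin \cite{Orlin}, includes such set-up times.

This paper settles the price of fairness in Orlin's model. If the roster must contain every task exactly once, the price is unbounded and the problem is NP-hard. If it may contain every task the same larger number of times, the price is again at most one worker, and the optimum can be computed exactly.

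\subsection{Problem Description}

We are given a period $T$ and a set $\tasks$ of $n$ tasks. Task $i$ has a start time $a_i\in[0,T)$ and a duration $c(i)>0$. A worker needs a \emph{set-up time} $\tau_{ij}\ge0$ between tasks $i$ and $j$. All data are integers. Throughout, we assume the triangle inequality
\begin{equation}\label{eq:tri}
\tau_{ij}\le \tau_{ih}+c(h)+\tau_{hj}\qquad\text{for all }i,h,j\in\tasks .
\end{equation}
The main example is a \emph{network instance}. Here each task runs from one station to another, and lasts at least the travel time between them. Travel times satisfy the triangle inequality, and $\tau_{ij}$ is the travel time from the end station of $i$ to the start station of $j$. In a \emph{tree instance}, the travel times are the distances in an undirected edge-weighted tree. The model of \cite{LR} has a single station, so that $\tau=0$.

Let $\V=\tasks\times\Z$. The \emph{occurrence} $x=(i,r)$ belongs to period $r$ and starts at time $a_i+rT$. Its \emph{shift} by $k$ is $x+k=(i,r+k)$. We write $(i,r)\prec(j,s)$ if one worker can perform $(i,r)$ and then $(j,s)$, that is, if
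\[
s-r\ \ge\ w_{ij}:=\left\lceil \frac{a_i+c(i)+\tau_{ij}-a_j}{T}\right\rceil .
\]
We have $w_{ij}\ge0$ and $W:=\max_{i,j}w_{ij}\ge1$. By \eqref{eq:tri}, $\prec$ is a strict partial order, and the work of one worker is a chain in this order.

\begin{definition}
A \emph{schedule} with $q$ workers is a partition of $\V$ into $q$ chains. The \emph{Periodic Assignment Problem (PAP)} asks for a schedule with as few workers as possible. This minimum is denoted by $L$, and a schedule attaining it is \emph{efficient}.
\end{definition}

\begin{definition}
For an integer $k\ge1$, a schedule is \emph{$k$-fair} if its chains can be numbered $C_0,\dots,C_{q-1}$ such that $C_m+k=C_{m+1}$ for all $m$, with indices modulo $q$. It is \emph{fair} if it is $k$-fair for some $k$. The \emph{Fair Periodic Assignment Problem (FPAP)} asks for a fair schedule with as few workers as possible.
\end{definition}

In a $k$-fair schedule, the workers follow one roster at a distance of $k$ periods from each other. The roster lasts $qk$ periods and contains every task $k$ times. The fair assignments of \cite{LR} correspond to $k=1$. When $\tau=0$, larger values of $k$ save no workers \cite[Section 4]{LR}, so the two problems then have the same optimum.

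With set-up times, the choice of $k$ matters. Take $T=4$ and three tasks that occupy the interval $(0,2)$, each at its own station, with travel time $6$ between stations. Then $L=3$. Every change of station wastes a period, so a $1$-fair schedule needs six workers. Performing each task three times in a row before moving on gives a $3$-fair schedule with four workers.

\subsection{Background and Related Literature}

Orlin \cite{Orlin} solved the PAP with set-up times by network flows. For $\tau=0$ and tasks shorter than $T$, \cite{LR} prove that a $1$-fair schedule with $L+1$ workers exists, and that $L$ workers suffice if and only if their \emph{idle interval graph} is connected. They find an optimal schedule in $\mathcal O(n\log n)$ time.

Gachet and Meunier \cite{GM} study \emph{balanced} schedules, in which all workers perform each task with the same long-run frequency. Without set-up times they obtain a polynomial algorithm. When a list of admissible weekly schedules is given, they show that the existence of a balanced schedule for $q$ workers implies the existence of one with period at most $q^2q!$. We adopt their idea of describing each period by a permutation of the workers. We know of no earlier exact treatment of a common roster under general set-up times.

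Several other ingredients are classical. Our junctions come from the Dulmage--Mendelsohn decomposition \cite{DMe}, and we merge cycles by patching \cite{GG,Karp}. Groups generated by the cycles of a graph are familiar from pebble puzzles \cite{Wilson,YR,SUV,Nebel}. Lemma~\ref{lem:digraph} belongs to that line of work, with \cite{Nebel} being closest, and we prove it in the algorithmic form that we need. The exact algorithm calls two known subroutines: a test for even directed cycles \cite{RST,McC} and a test for full cycles in permutation groups \cite{MP}.

\subsection{Main Contributions}

We obtain four results, all under assumption \eqref{eq:tri}. First, for every $k$ there is a $k$-fair schedule with at most $L+\lceil L(W-1)/k\rceil$ workers, and this bound is attained for all $L\ge2$, $W$ and $k$ (Theorem~\ref{thm:relay}). Hence the optimum of the FPAP is $L$ or $L+1$. Second, the optimum is $L$ if and only if the \emph{exchange group} of the instance contains an $L$-cycle (Theorem~\ref{thm:char}). Although this group is defined by all optimal assignments, we can compute it, and so solve the FPAP in time polynomial in the input size and $L$ (Theorem~\ref{thm:exact}). The schedule is returned in compressed form. Third, on tree instances the condition is the connectivity of a graph, as it is for one station, and $k\le L^3$ then suffices (Theorem~\ref{thm:tree}). Fourth, on general instances connectivity characterizes the existence of an efficient balanced schedule, and fairness can cost one worker more than balancedness (Section~\ref{sec:bal}).

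\section{Periodic Assignment}

This section describes all efficient schedules, and then computes the ways in which they allow workers to trade places.

\subsection{Theory}

A \emph{successor map} is a bijection $f$ of $\V$ with $x\prec f(x)$ for all $x$. Its orbits are chains that are unbounded in both directions. The pair $(x,f(x))$ is a \emph{link} with tail $x$ and head $f(x)$. Its \emph{lag} is the period of the head minus the period of the tail.

If $f$ commutes with the shift by $k$, it induces a permutation of $\tasks\times\Z_k$. Going once around a cycle of this permutation leads from $x$ to $x+qk$ for some $q\ge1$. The cycle then has total lag $qk$, and lifts to $q$ chains that the shift by $k$ permutes cyclically. Conversely, the chains of a $k$-fair schedule define a successor map that commutes with this shift. We record the consequence.

\begin{observation}\label{obs:count}
The $k$-fair schedules with $q$ workers are given by the successor maps that commute with the shift by $k$ and induce a single cycle on $\tasks\times\Z_k$, of total lag $qk$.
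\end{observation}

An \emph{optimal assignment} is a permutation $\sigma$ of $\tasks$ that minimizes $\sum_i w_{i\sigma(i)}$. Fix one. The successor map $(i,r)\mapsto(\sigma(i),r+w_{i\sigma(i)})$ defines the \emph{base schedule}, which has $\sum_i w_{i\sigma(i)}$ chains. The next lemma replaces time by a clock on which all its links are instantaneous.

\begin{lemma}\label{lem:levels}
In polynomial time, one can find an integer $1\le g\le n$ and functions $\lambda^-,\lambda^+:\V\to\Z$ with $\lambda^\pm(x+1)=\lambda^\pm(x)+g$ such that:
\begin{enumerate}[(i)]
\item if $x\prec y$ then $\lambda^+(x)\le\lambda^-(y)$, with equality for base links;
\item $\lambda^-(x)\le\lambda^+(x)$ for all $x$;
\item for every $\ell\in\Z$, the following digraph $D_\ell$ is strongly connected and has between $1$ and $n$ nodes. Its nodes are the base links $e$ with $\lambda^+(\tail e)=\ell$, and it has an arc $e\to e'$ whenever $e\ne e'$ and $\tail e\prec\head e'$.
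\end{enumerate}
\end{lemma}

\begin{proof}
Duality for the assignment problem gives integers $u_i,v_j$ with $u_i-v_j\le w_{ij}$, and with equality for $j=\sigma(i)$. Call $(i,j)$ \emph{tight} if equality holds. Draw an arc $i\to i'$ whenever $(i,\sigma(i'))$ is tight, and let $K_0,\dots,K_{g-1}$ be the strong components in topological order. For $i\in K_h$, put
\[
\lambda^+(i,r)=g(r+u_i)+h,\qquad \lambda^-(\sigma(i),r)=g(r+v_{\sigma(i)})+h .
\]
Suppose that $(i,r)\prec(j,s)$, where $i\in K_h$ and $\sigma^{-1}(j)\in K_{h'}$. Then $s+v_j\ge r+u_i$. If this inequality is strict, (i) follows from $|h-h'|<g$. Otherwise $(i,j)$ is tight, and (i) follows from $h\le h'$. Base links clearly give equality.

For (ii), let $x'$ and $x''$ be the base predecessor and successor of $x$. Then $x'\prec x''$, so $\lambda^-(x)=\lambda^+(x')\le\lambda^-(x'')=\lambda^+(x)$.

For (iii), let $h=\ell\bmod g$. The tails of the nodes of $D_\ell$ consist of one occurrence of each task in $K_h$. If $\lambda^+(i,r)=\lambda^-(j,s)$, then $s-r=u_i-v_j$, so $(i,r)\prec(j,s)$ if and only if $(i,j)$ is tight. Thus $D_\ell$ is a copy of $K_h$ without its loops.
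\end{proof}

\emph{Junction} $\ell$ consists of the sets $P_\ell=\{x:\lambda^+(x)=\ell\}$ and $Q_\ell=\{y:\lambda^-(y)=\ell\}$. A \emph{matching} of this junction is a bijection $\mu:P_\ell\to Q_\ell$ with $x\prec\mu(x)$ for all $x$. The base links form one matching. All others arise from it by \emph{switching} along disjoint directed cycles of $D_\ell$, which means matching $\tail e$ to $\head e'$ for each arc $e\to e'$ of these cycles. Since $D_\ell$ is strongly connected, every pair $x\prec y$ in $P_\ell\times Q_\ell$ belongs to a matching. Finally, let
\[
A_\ell=\{x\in\V:\lambda^-(x)<\ell\le\lambda^+(x)\}.
\]
The value of $L$ in the next theorem goes back to \cite{Orlin}.

\begin{theorem}\label{thm:pap}
We have $L=\sum_i w_{i\sigma(i)}$. The efficient schedules are exactly those obtained by choosing a matching of every junction. Each of their chains meets each $A_\ell$ exactly once.
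\end{theorem}

\begin{proof}
Any choice of matchings is a successor map. Along each of its orbits, the intervals $(\lambda^-(x),\lambda^+(x)]$, some possibly empty, partition $\Z$. So each orbit meets $A_\ell$ once, and there are $|A_\ell|$ orbits. The base schedule shows that $|A_\ell|=\sum_i w_{i\sigma(i)}$. By Lemma~\ref{lem:levels}(i), no two elements of $A_\ell$ are comparable, so no schedule has fewer chains.

Conversely, each chain of an efficient schedule must meet every $A_\ell$, and is therefore unbounded in both directions. If consecutive elements $x,y$ had $\lambda^+(x)<\lambda^-(y)$, the chain would miss $A_{\lambda^-(y)}$ by Lemma~\ref{lem:levels}(i) and (ii). Hence the links form a matching of every junction.
\end{proof}

Junction $\ell+g$ is the shift of junction $\ell$. The optimal assignments can therefore be identified with the tuples $M=(\mu_0,\dots,\mu_{g-1})$ of matchings of junctions $0,\dots,g-1$. Junctions take over the role of the idle intervals in \cite{LR}.

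\begin{definition}
The \emph{junction graph} $\HH$ has node set $\Z_g$. For every task $i$, it has an arc from $\lambda^-(i,0)$ to $\lambda^+(i,0)$, both taken modulo $g$.
\end{definition}

Every worker in an efficient schedule follows a walk in $\HH$. We call $\HH$ connected if it is weakly connected.

\subsection{Algorithms}

Let $\Omega$ be the set of the $L$ base chains. The \emph{label} $\beta(x)\in\Omega$ is the base chain containing $x$, and $\Omega_\ell$ is the set of labels that occur in junction $\ell$. We call the elements of $P_\ell\setminus Q_\ell$ \emph{entries}, those of $Q_\ell\setminus P_\ell$ \emph{exits}, and those of $P_\ell\cap Q_\ell$ \emph{inner}. Each label in $\Omega_\ell$ belongs to exactly one entry and one exit.

A matching $\mu$ splits the junction into paths from entries to exits. Let $\pi_\mu\in\Sym(\Omega)$ send the label of each entry to the label of the exit on its path, and fix all other labels. The base matching gives the identity. Let $\Gamma_\ell$ be the group generated by the $\pi_\mu$ of junction $\ell$. There may be exponentially many matchings, and our aim is to find a short list that generates $\Gamma_\ell$.

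Permutations are composed from right to left. We use three theorems of Jordan on a finite primitive group \cite[Theorem 3.3A and Example 3.3.1]{DM}. If it contains a transposition, it is the symmetric group. If it contains a $3$-cycle, it contains the alternating group. The latter conclusion also holds if its degree is at least $9$ and it contains a product of two disjoint transpositions.

In a junction with inner elements, a worker can use several links, and a switch need not permute the workers cyclically. The triangle inequality nevertheless determines the group.

\begin{lemma}\label{lem:inner}
If junction $\ell$ has an inner element, then $\Gamma_\ell=\Sym(\Omega_\ell)$. In polynomial time, one can list matchings whose permutations generate this group, two of which differ by a transposition.
\end{lemma}

\begin{proof}
Let $x$ be inner. A \emph{double cover} at $x$ is a set of pairs $z\prec y$ in $P_\ell\times Q_\ell$ in which $x$ is twice a tail and twice a head, every other element of $P_\ell$ is once a tail, and every other element of $Q_\ell$ is once a head. As $\prec$ is acyclic, these pairs form paths from entries to exits that are disjoint, except that two of them share $x$. Let $z_1,z_2$ be the predecessors of $x$ and $y_1,y_2$ its successors. Replace the four pairs at $x$ by
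\[
(z_1,x),(x,y_1),(z_2,y_2)\qquad\text{or by}\qquad (z_1,x),(x,y_2),(z_2,y_1).
\]
By transitivity, both results are matchings. Their permutations $\pi,\pi'$ have the property that $\pi^{-1}\pi'$ is the transposition of the entry labels of the two paths through $x$, and $\pi'\pi^{-1}$ is the transposition of their exit labels.

We next construct double covers. Let $e^-=(z,x)$ and $e^+$ be the base links with head $x$ and tail $x$, respectively. Take a simple path $e^+=e_0\to\dots\to e_h$ in $D_\ell$ with $\tail e_h\prec x$, so that $h\ge1$. From the base matching, delete $e_1,\dots,e_h$, and add $(\tail e_h,x)$ and the pairs $(\tail e_{t-1},\head e_t)$ for $1\le t\le h$. The result is a double cover at $x$. One predecessor of $x$ is $\tail e_h$. The other is $z$ if the path avoids $e^-$, and is $\tail e_{t-1}$ if $e_t=e^-$.

Now let $z'\in P_\ell\setminus\{z\}$ satisfy $z'\prec x$. Such an element exists, because $e^-$ has an incoming arc in $D_\ell$. Choose a simple path from $e^+$ to the link with tail $z'$. If it avoids $e^-$, we get a double cover with predecessors $z,z'$. If $e_t=e^-$, put $z''=\tail e_{t-1}$. The whole path then gives predecessors $z',z''$, and its initial part $e_0,\dots,e_{t-1}$ gives predecessors $z,z''$.

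Our list contains the two matchings of each of these double covers, for all $x$ and $z'$. It also contains those from the same construction with time reversed, and one matching through each pair $z\prec y$ of the junction. Let $\Gamma$ be the group generated by the list. Write $b\sim b'$ if $b=b'$ or if $\Gamma$ contains the transposition $(b\ b')$. This is an equivalence relation. We claim that, for every inner $x$,
\begin{equation}\label{eq:class}
\beta(z')\sim\beta(x)\sim\beta(y')\quad\text{whenever } z'\in P_\ell,\ y'\in Q_\ell \text{ and } z'\prec x\prec y'.
\end{equation}
We prove the first relation by induction on the start time of $x$. In a double cover at $x$, the path from an entry to a predecessor of $x$ only enters inner elements that start before $x$. By induction, all labels on it are equivalent. For the double covers constructed above, the two entry labels are equivalent as well, and hence so are the labels of the two predecessors. Using one or two double covers, we obtain $\beta(z')\sim\beta(z)=\beta(x)$. The second relation follows by reversing time.

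Fix an inner $x$, and let $B$ be the class of $\beta(x)$. For a listed matching $\mu$, the permutation $\pi_\mu\in\Gamma$ permutes the classes. By \eqref{eq:class}, the path of $\mu$ through $x$ enters and exits with labels in $B$. Thus $\pi_\mu(B)=B$. Now let $z\prec y$ be any pair of the junction with $\beta(z)\in B$, and take a listed matching through it. By \eqref{eq:class}, the path containing this pair has its entry label equivalent to $\beta(z)$ and its exit label equivalent to $\beta(y)$. It follows that $\beta(y)\in B$. So no arc of $D_\ell$ leaves the set of links with labels in $B$. Strong connectivity gives $B=\Omega_\ell$, and hence $\Gamma=\Sym(\Omega_\ell)$.
\end{proof}

If there are no inner elements, the nodes of $D_\ell$ have distinct labels. Then $\Gamma_\ell$ is generated by the directed cycles of $D_\ell$, read as cyclic permutations.

\begin{lemma}\label{lem:digraph}
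Let $D$ be a strongly connected digraph on at least two nodes, without loops or parallel arcs, that is not a directed cycle. In polynomial time, one can find directed cycles of $D$ that generate a primitive group on its nodes. If $D$ has at least nine nodes, this group contains the alternating group.
\end{lemma}

\begin{proof}
Take a directed ear decomposition starting with a cycle $c_1$. Close each ear by a path in the part built before it, to obtain cycles $c_2,c_3,\dots$. Together, the cycles generate a transitive group. We can write
\[
c_1=(p_1\dots p_h\ x_1\dots x_a),\qquad c_2=(p_1\dots p_h\ y_1\dots y_b),
\]
where $h\ge1$ and $a+b\ge1$. Then $c_0:=c_1^{-1}c_2=(p_h\ y_1\dots y_b\ x_a\dots x_1)$. The supports of $c_0,c_1,c_2$ have only $p_h$ in common.

Consider a system of blocks of size at least two. The support of a cyclic permutation in the group either lies in one block or is a union of blocks. Since $\{p_h\}$ is not a union of blocks, one of the three supports lies in the block $B$ of $p_h$. The other two cycles then both fix $B$ or both move it. If they moved it, their supports would contain $B$, and the three supports would share at least two points. So they fix $B$, and all three supports lie in $B$. Each later cycle meets the part built before it, and either fixes a node of that part or maps one such node to another. By induction, it fixes $B$ and lies in $B$. Hence $B$ contains all nodes, and the group is primitive.

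If $h=1$, $a=0$ or $b=0$, two of the three supports meet in exactly one point, and the commutator of these two cycles is a $3$-cycle. Otherwise, direct computation gives $(c_1c_2)^{-1}c_2c_1=(p_{h-1}\ p_h)(x_a\ y_b)$. Jordan's theorems complete the proof.
\end{proof}

\begin{theorem}\label{thm:gens}
Each $\Gamma_\ell$ is transitive on $\Omega_\ell$, and matchings whose permutations generate $\Gamma_\ell$ can be listed in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inner}, we may assume that there is no inner element. Transitivity follows from the strong connectivity of $D_\ell$. If $D_\ell$ is a directed cycle or has at most eight nodes, list all its directed cycles. Otherwise, the cycles from Lemma~\ref{lem:digraph} generate at least $\Alt(\Omega_\ell)$, and $\Gamma_\ell=\Sym(\Omega_\ell)$ if and only if $D_\ell$ has a directed cycle of even length. This can be tested in polynomial time \cite{RST,McC}. If there is such a cycle, we find one by deleting arcs for as long as the answer stays positive, and add it to the list.
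\end{proof}

\section{Fair Periodic Assignment}

We first construct a fair schedule with at most one extra worker. We then determine when this worker can be saved, turn the answer into an algorithm, and specialize it to trees.

\subsection{Relay}

Fix $k$. The orbits of the shift by $k$ on the base chains are called \emph{teams}. They correspond to the cycles that the base schedule induces on $\tasks\times\Z_k$. We join these cycles by letting each team take over from the next.

\begin{lemma}\label{lem:relay}
Let $e_1,\dots,e_m$ be base links, one from each team, and let $j\ge0$ be an integer. Suppose that $\tail e_t\prec\head e_{t+1}$ for $t<m$, and that $\tail e_m\prec\head e_1+jk$. Then there is a $k$-fair schedule with $L+j$ workers.
\end{lemma}

\begin{proof}
Replace $e_1,\dots,e_m$ by the $m$ pairs in the statement, and do the same for their shifts by all multiples of $k$. This merges the $m$ cycles on $\tasks\times\Z_k$ into one, and raises the total lag from $Lk$ to $(L+j)k$. Now apply Observation~\ref{obs:count}.
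\end{proof}

Algorithm~\ref{alg:relay} chooses the links at intervals of $W-1$ periods.

\begin{algorithm}
\caption{\textsc{Relay}$(k)$}\label{alg:relay}
\begin{algorithmic}[1]
\STATE Compute the base schedule and number its teams $1,\dots,m$
\FOR{$t=1,\dots,m$}
\STATE On some chain of team $t$, let $e_t$ be the link with its tail in a period at most $t(W-1)$ and its head in a period greater than $t(W-1)$
\ENDFOR
\STATE \textbf{return} the schedule of Lemma~\ref{lem:relay} for $j=\lceil m(W-1)/k\rceil$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:relay}
\textsc{Relay}$(k)$ returns a $k$-fair schedule with at most
\[
L+\left\lceil \frac{L(W-1)}{k}\right\rceil
\]
workers, in time polynomial in the input size, $L$ and $\log k$. For all $L\ge2$, $W\ge1$ and $k\ge1$, there is a tree instance on which every $k$-fair schedule needs this many workers.
\end{theorem}

\begin{proof}
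The $L$ base chains are periodic, so the teams and the links $e_t$ are found by integer arithmetic. The output is specified by $\sigma$, $k$ and the $m\le L$ new links. This gives the running time.

For $t<m$, the head of $e_{t+1}$ lies at least $W$ periods after the tail of $e_t$. Likewise, $\head e_1+jk$ lies at least $jk+1-(m-1)(W-1)\ge W$ periods after the tail of $e_m$. So Lemma~\ref{lem:relay} applies.

For the lower bound, take $T=4$ and a star with $L$ edges of length $2W-1$. At each leaf, place one task with start time $0$ and duration $2$. Then $w_{ii}=1$ and $w_{ii'}=W$ for $i\ne i'$, so efficient schedules have $L$ workers. A single cycle on $\tasks\times\Z_k$ has $Lk$ links, and at least $L$ of them change the task. Its total lag $qk$ is therefore at least $Lk+L(W-1)$.
\end{proof}

\begin{corollary}\label{cor:one}
Every instance has a fair schedule with at most $L+1$ workers, for which one can take $k=\max\{1,L(W-1)\}$. Some instances need $L+1$ workers.
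\end{corollary}

Shorter rosters can be found when there are few stations. For one station, the next statement allows $k=1$, and so contains the bound of \cite{LR}.

\begin{corollary}
Consider a network instance with $\nu$ stations that admit a closed tour of travel time $\Lambda$. Suppose that $k\ge\nu+\Lambda/T$ and that $k$ is coprime to the total $w$-weight of each cycle of $\sigma$. Then there is a $k$-fair schedule with $L+1$ workers.
\end{corollary}

\begin{proof}
By coprimality, each cycle of $\sigma$ gives one team. Consider a traveler who makes the tour once every $k$ periods and waits for time $T$ at each station. From each team, we can choose a link whose tail ends at the traveler's current station during the first tour. Number these links $e_1,\dots,e_m$ by the end times of their tails. After $\tail e_t$, a worker can accompany the traveler to the end of $\tail e_{t+1}$, and from there reach $\head e_{t+1}$. In the same way, $\tail e_m\prec\head e_1+k$. Apply Lemma~\ref{lem:relay} with $j=1$.
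\end{proof}

\subsection{Theory}

Let $\rho\in\Sym(\Omega)$ send each base chain to its shift by $-1$. For an optimal assignment $M=(\mu_0,\dots,\mu_{g-1})$, put
\[
\varphi_M=\rho\,\pi_{\mu_{g-1}}\cdots\pi_{\mu_0}.
\]

\begin{definition}
Let $\Sigma$ be the set of all $\varphi_M$. The \emph{exchange group} $G$ is the subgroup of $\Sym(\Omega)$ generated by $\Sigma$.
\end{definition}

The set $\Sigma$ contains $\rho$, and it contains $\rho\pi_\mu$ for every matching $\mu$ of the junctions $0,\dots,g-1$. Hence $G=\langle\rho,\Gamma_0,\dots,\Gamma_{g-1}\rangle$.

\begin{theorem}\label{thm:char}
There is a $k$-fair schedule with $L$ workers if and only if some product of $k$ elements of $\Sigma$ is an $L$-cycle. There is a fair schedule with $L$ workers if and only if $G$ contains an $L$-cycle.
\end{theorem}

\begin{proof}
Let \emph{round} $r$ consist of junctions $gr,\dots,gr+g-1$. By Theorem~\ref{thm:pap}, an efficient schedule is an arbitrary sequence $(M_r)_{r\in\Z}$ of optimal assignments, where $M_r$ is shifted by $r$ and used in round $r$. Define the \emph{position} of a worker in round $r$ as $\beta(x-r)$, where $x$ is the worker's element of $A_{gr}$. Each position is held by exactly one worker, and round $r$ changes position $b$ to $\varphi_{M_r}(b)$.

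In a $k$-fair schedule, the sequence $(M_r)$ has period $k$. Given any sequence with this period, name the workers by their positions in round $0$, and let $\psi=\varphi_{M_{k-1}}\cdots\varphi_{M_0}$. Worker $b$ has position $\psi(b)$ in round $k$, so the chain of $b$ is the chain of $\psi(b)$ shifted by $k$. The shift by $k$ thus acts on the workers as $\psi^{-1}$, and the schedule is $k$-fair exactly when $\psi$ is an $L$-cycle. The second statement follows because every element of the finite group $G$ is a nonempty product of elements of $\Sigma$.
\end{proof}

Connectivity of the junction graph corresponds to a weaker property of $G$.

\begin{lemma}\label{lem:trans}
The group $G$ is transitive if and only if $\HH$ is connected.
\end{lemma}

\begin{proof}
Assign to each base chain the component of $\HH$ that contains its tasks. Every component occurs. The assignment is invariant under $\rho$ and constant on each $\Omega_\ell$, so it is constant on the orbits of $G$. Hence transitivity implies connectivity.

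Conversely, assign to task $i$ the $G$-orbit of $\beta(i,r)$, which does not depend on $r$ because $\rho\in G$. Every orbit occurs. As $\Gamma_\ell$ is transitive on $\Omega_\ell$, all tasks incident with one node of $\HH$ receive the same orbit. If $\HH$ is connected, there is only one orbit.
\end{proof}

Let $N$ be generated by the groups $\Gamma_\ell$ for all $\ell\in\Z$. Since $\Gamma_{\ell-g}=\rho\Gamma_\ell\rho^{-1}$, it is a normal subgroup of $G$, and $\Sigma\subseteq\rho N$. Consequently, if $G$ is transitive, the number $d$ of orbits of $N$ divides $L$, and all elements of $\Sigma$ permute these orbits by the same $d$-cycle.

For many instances, this reduces Theorem~\ref{thm:char} to a parity condition. By Lemmas~\ref{lem:inner} and~\ref{lem:digraph}, the hypothesis below can fail only at a junction without inner elements for which $D_\ell$ is a directed cycle or has at most eight nodes.

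\begin{theorem}\label{thm:parity}
Suppose that $\Gamma_\ell\supseteq\Alt(\Omega_\ell)$ for every $\ell$. Then there is a fair schedule with $L$ workers if and only if both of the following hold:
\begin{enumerate}[(i)]
\item $\HH$ is connected;
\item $L$ is odd, or some optimal assignment has an odd number of cycles.
\end{enumerate}
\end{theorem}

\begin{proof}
Fixed points count as cycles. If $M$ is used in every round, the shift by $1$ acts on the workers as $\varphi_M^{-1}$, and its orbits correspond to the cycles of $M$. So $M$ and $\varphi_M$ have equally many cycles. If (ii) fails, all elements of $\Sigma$ are therefore even permutations, whereas an $L$-cycle is odd. If (i) fails, $G$ is intransitive. This proves necessity.

Now assume (i) and (ii), and let $O$ be an orbit of $N$. Consider two groups supported on intersecting sets, each transitive on its set and containing its alternating group. Together they generate a group with these properties on the union. Indeed, a connected family of $3$-cycles generates the alternating group, and if one of the sets has two elements, the conjugates of its transposition generate the symmetric group. The sets $\Omega_\ell\subseteq O$ form a connected hypergraph on $O$, so $N\supseteq\Alt(O)$.

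Some $\psi\in G$ permutes the orbits of $N$ cyclically and has an odd number of cycles. If $L$ is odd, then so is $d$, and we take $\psi=\rho^2$. Otherwise we take $\psi=\varphi_M$, with $M$ as in (ii). Every cycle of $\psi$ meets $O$. If there are at least three cycles, multiply $\psi$ by a $3$-cycle on points of $O$ that lie in three different cycles. This merges the three cycles and preserves both properties of $\psi$. Repeating the step yields an $L$-cycle in $G$.
\end{proof}

\subsection{Exchange}

Muzychuk and Ponomarenko \cite[Theorem 1.1]{MP} give a polynomial-time algorithm that takes generators of a permutation group of degree $L$, and either returns an $L$-cycle in the group or reports that there is none. Their proof uses the classification of finite simple groups. Algorithm~\ref{alg:exchange} applies it to the exchange group.

Since $k$ may be large, we represent the sequence $M_0,\dots,M_{k-1}$ by a \emph{straight-line program}. This is a list of words, each of which is a single optimal assignment or the concatenation of two earlier words.

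\begin{algorithm}
\caption{\textsc{Exchange}}\label{alg:exchange}
\begin{algorithmic}[1]
\STATE Compute the base schedule, $\rho$, and junctions $0,\dots,g-1$
\STATE List the matchings of Theorem~\ref{thm:gens} for these junctions
\STATE $\Sigma_0\gets\{\rho\}\cup\{\rho\pi_\mu:\mu\text{ is listed}\}$
\IF{$\langle\Sigma_0\rangle$ contains an $L$-cycle $\psi$}
\STATE \textbf{return} $L$ and a straight-line program for a word over $\Sigma_0$ with product $\psi$
\ENDIF
\STATE \textbf{return} $L+1$ and \textsc{Relay}$(\max\{1,L(W-1)\})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
For set-up times satisfying \eqref{eq:tri}, \textsc{Exchange} computes the optimum of the FPAP and a description of an optimal fair schedule in time polynomial in the input size and $L$.
\end{theorem}

\begin{proof}
Lines 1--3 take polynomial time by Lemma~\ref{lem:levels} and Theorem~\ref{thm:gens}, and Line 4 by \cite{MP}. The Schreier--Sims algorithm expresses $\psi$ in terms of $\Sigma_0$ in polynomial time, by a sequence of multiplications and inversions \cite{FHL}. For $L\ge2$, we replace each inversion by the power with exponent $L!-1$, computed by repeated squaring. This gives the program in Line 5. For $L=1$, the word $\rho$ suffices. Line 7 is covered by Theorem~\ref{thm:relay}.

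We have $\Sigma_0\subseteq\Sigma$ and $\langle\Sigma_0\rangle=G$. By Theorem~\ref{thm:char}, Line 5 returns an efficient fair schedule whenever one exists. Otherwise at least $L+1$ workers are needed, and Line 7 is optimal by Corollary~\ref{cor:one}.
\end{proof}

Because $L\le nW$, the running time is polynomial in the input size alone if tasks and set-ups span polynomially many periods. As for the length of the roster, directed Cayley graphs of transitive groups of degree $L\ge3$ have diameter $\exp(\mathcal O((\log L)^4\log\log L))$ \cite[Corollary 1.3]{HS}. So if an efficient fair schedule exists, there is one with $k$ within this bound, although \textsc{Exchange} need not find it. We do not know whether a polynomial $k$ always suffices.

\subsection{Patching on Trees}

On trees, connectivity is the only obstacle, and a short roster can be written out without either of the two subroutines.

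\begin{theorem}\label{thm:tree}
A tree instance has a fair schedule with $L$ workers if and only if $\HH$ is connected. In that case, a $k$-fair schedule with $L$ workers and $k\le L^3$ can be computed in time polynomial in the input size and $L$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:char} and Lemma~\ref{lem:trans}. For sufficiency, we first show that the conclusions of Lemma~\ref{lem:inner} hold for every junction with $|\Omega_\ell|\ge2$. We may assume that there is no inner element. By Lemma~\ref{lem:digraph} and Jordan's theorem on transpositions, it suffices to find a cycle of length two in $D_\ell$.

Suppose that a shortest directed cycle has length at least three. Then $\prec$ induces a chordless bipartite cycle of length at least six between the tails and heads of its links. Such cycles are known not to occur for tree distances \cite{Tamir}, and we recall why. Root the tree. For a tail $z$, let $\alpha(z)$ be its end time plus the depth of its end station. For a head $y$, let $\gamma(y)$ be its start time minus the depth of its start station. Let $\delta(z,y)$ be the depth of the lowest common ancestor of these stations. Then $z\prec y$ if and only if $\alpha(z)-\gamma(y)\le2\delta(z,y)$. On the bipartite cycle, choose $z$ with $\alpha(z)$ maximal. Let $y,y'$ be its neighbors, with $\gamma(y)\le\gamma(y')$, and let $z'$ be the other neighbor of $y$. Then
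\[
2\delta(z',y')\ \ge\ 2\min\{\delta(z',y),\delta(z,y),\delta(z,y')\}\ \ge\ \alpha(z')-\gamma(y').
\]
So $z'\prec y'$ is a chord, a contradiction.

We can thus compute a generating set $\Sigma_0\subseteq\Sigma$ of $G$ that contains $\rho$ and, for each $0\le\ell<g$ with $|\Omega_\ell|\ge2$, two elements $\chi_\ell$ and $\chi_\ell\theta_\ell$, where $\theta_\ell$ is a transposition in $\Gamma_\ell=\Sym(\Omega_\ell)$. Call an unordered pair in $\Omega$ \emph{useful} if it lies in the $G$-orbit of the support of some $\theta_\ell$. The conjugates of the $\theta_\ell$ generate $N$. Hence the components of the graph of useful pairs are the orbits of $N$.

We now build a word $\varphi_1,\dots,\varphi_k$ over $\Sigma_0$, together with a graph $F$ on $\Omega$ that initially has no edges. Write $\psi_t=\varphi_t\cdots\varphi_1$. While some useful pair joins two components of $F$, extend the word until its product maps this pair to the support of some $\theta_\ell$. Breadth-first search on pairs achieves this with fewer than $\binom L2$ letters. Then append $\chi_\ell$, mark this letter, and add the pair to $F$. After at most $L-1$ such steps, the components of $F$ are the $d$ orbits of $N$. Finally, append between $1$ and $d$ copies of $\rho$ so that $k\equiv1\pmod d$. We have $k\le(L-1)\binom L2+L\le L^3$. Since $\HH$ is connected, $\psi_k$ permutes the orbits of $N$ cyclically.

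Visit the marked letters from last to first. Replacing $\varphi_t=\chi_\ell$ by $\chi_\ell\theta_\ell$ multiplies the current product on the right by $\psi_{t-1}^{-1}\theta_\ell\psi_{t-1}$. This is the transposition of the corresponding edge of $F$. Make the replacement if the ends of this edge lie in different cycles of the current product, so that these cycles merge. At the end, each orbit of $N$ lies within one cycle, and the orbits are still permuted cyclically. The product is therefore an $L$-cycle, and Theorem~\ref{thm:char} applies.
\end{proof}

\section{Fair versus Balanced Assignments}\label{sec:bal}

As in \cite{GM}, a schedule with $q$ workers is \emph{balanced} if, for every task $i$ and every chain $C$ of the schedule, the set $\{r\ge1:(i,r)\in C\}$ has density $1/q$. Fair schedules are balanced. For this weaker requirement, connectivity gives the complete answer. The construction below adapts the pebble viewpoint of \cite{GM}.

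\begin{theorem}\label{thm:bal}
The minimum number of workers in a balanced schedule is $L$ if $\HH$ is connected, and $L+1$ otherwise.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:one} gives the upper bound $L+1$. In an efficient balanced schedule, each worker follows a walk through all arcs of $\HH$, so $\HH$ is connected.

Conversely, let $\HH$ be connected, so that $G$ is transitive. Consider the digraph on $G$ with an arc $\psi\to\varphi_M\psi$ for every $\psi\in G$ and every optimal assignment $M$. It is strongly connected and Eulerian. Repeating an Euler tour from the identity gives a periodic sequence of optimal assignments. In each round, the current node maps the initial positions of the workers to their current positions. During one tour, each worker therefore meets each combination of a position and an optimal assignment exactly $|G|/L$ times. This combination determines the tasks that the worker takes on in that round. Hence the schedule is balanced.
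\end{proof}

Combining this with Theorem~\ref{thm:tree} extends the equivalence found in \cite{LR} from one station to trees.

\begin{corollary}
On tree instances, fair and balanced schedules require the same number of workers.
\end{corollary}

This is false for general set-up times. Let $E\subseteq\{1,\dots,n\}^2$ contain the graph of a permutation. Define the instance $\tasks(E)$ by $T=3$, $a_i=0$ and $c(i)=2$, with $\tau_{ij}=1$ for $(i,j)\in E$ and $\tau_{ij}=2$ otherwise. It satisfies \eqref{eq:tri} and has $L=n$. In an efficient schedule, each worker performs one task per period, and the workers move between periods by permutations contained in $E$. The proofs of Theorems~\ref{thm:char} and~\ref{thm:bal} thus apply with the tasks as positions and these permutations as $\Sigma$.

Let $n=4$, and let $E$ consist of all loops and the triangles $1\to2\to3\to1$ and $1\to2\to4\to1$. The group is $\Alt(4)$, which is transitive but has no $4$-cycle. So four workers suffice for a balanced schedule, while every fair schedule needs five.

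Parity is not the only obstacle. Let $n=6$, and let $\xi,\eta$ be quarter turns of a cube about two different axes, acting on its faces. Let $E$ be the union of the graphs of $\xi$ and $\xi\eta$. As $\eta$ is a single $4$-cycle, $E$ contains no other permutation. The group is the rotation group of the cube, which is transitive but has no element of order six. Yet the optimal assignment $\xi$ has three cycles. The hypothesis of Theorem~\ref{thm:parity} can therefore not be dropped.

The same instances show why we leave $k$ unrestricted, and why even cycles enter the algorithm.

\begin{theorem}
Let $D$ be a strongly connected digraph on $n\ge2$ nodes, and let $E$ consist of its arcs and all loops.
\begin{enumerate}[(i)]
\item $\tasks(E)$ has an efficient $1$-fair schedule if and only if $D$ is Hamiltonian. Hence minimizing the number of workers is NP-hard for $k=1$.
\item If $n\ge10$ is even, $\tasks(E)$ has an efficient fair schedule if and only if $D$ has a directed cycle of even length.
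\end{enumerate}
\end{theorem}

\begin{proof}
The $n$-cycles contained in $E$ are the Hamiltonian cycles of $D$, which proves (i). For (ii), the group is generated by the directed cycles of $D$. If all of them have odd length, it consists of even permutations and has no $n$-cycle. Suppose that one has even length. Then either $D$ is itself an $n$-cycle, or the group is $\Sym(n)$ by Lemma~\ref{lem:digraph}.
\end{proof}

Any strongly connected digraph can be given an even number $n\ge10$ of nodes by attaching copies of the two triangles above at a single node. Each copy adds three nodes and no even cycle. Every exact algorithm for the FPAP with set-up times therefore also solves the even directed cycle problem.

\end{document}
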